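# On the Rank Lost by Symmetrizing the Jacobian of a Paramonotone Operator

Claude

*Autonomous unpublished manuscript*

A continuously differentiable monotone operator is paramonotone if its Jacobian matrix has everywhere the same rank as its symmetric part, as was shown by Iusem. In this paper we ask how much rank the Jacobian of a paramonotone operator can lose under symmetrization. We prove that if the Jacobian is locally Lipschitz continuous then, on an open dense set, its rank is at most three times the rank of its symmetric part. Cubic polynomial operators attain the factor three. We also prove that a monotone operator of class $\mathcal C^2$ on all of $\mathbb R^n$, whose symmetrized Jacobian has rank at most $r$, is the sum of a skew affine operator and a monotone operator in at most $3r$ variables. Both results fail under mere Hölder continuity of the Jacobian, with a small exponent depending on the dimension.

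*Keywords:* paramonotone operators, strictly monotone operators, Jacobian rank, cylinder theorem, convex integration

*2020 Mathematics Subject Classification:* 47H05, 90C33, 26B10

## 1. Introduction

Paramonotone operators appear in the work of Bruck [5] and owe their name to Censor, Iusem and Zenios [6]. Let $C\subset\mathbb R^n$ be nonempty, open and convex. An operator $T\colon C\to\mathbb R^n$ is monotone iff $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in C$. A monotone operator is paramonotone iff equality forces $T(x)=T(y)$, and strictly monotone iff equality forces $x=y$. Paramonotonicity is a standard hypothesis in the analysis of algorithms for variational inequalities [6], [13], and it allows one to recover all primal solutions of a monotone inclusion from one dual solution [1].

For an operator of class $\mathcal C^1$, let $J(x)$ be the Jacobian matrix and $S(x)=\frac12(J(x)+J(x)^\top)$ its symmetric part. Monotonicity means that $S(x)$ is always positive semidefinite, and then $\ker J(x)\subset\ker S(x)$. Thus symmetrization can only lower the rank. Iusem [13, Proposition 4.2] proved that if it never does so, then $T$ is paramonotone. He also observed that this condition is not necessary: the operator $(x_1^3-x_2,\ x_2^3+x_1)$ is strictly monotone, while at the origin $J$ is nonsingular and $S=0$.

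In that example rank is lost only on the coordinate axes. One might therefore expect the condition to be necessary outside a nowhere dense set, just as the Hessian of a strictly convex $\mathcal C^2$ function is nonsingular outside such a set. This is false. Consider

$$
T(x)=\Big(\tfrac13(x_1+x_2)^3+\tfrac13x_2^3+x_2x_3,\ \ \tfrac13(x_2^3-x_1^3)-x_1x_3,\ \ x_3+x_1^2+x_1x_2+x_2^2\Big). \tag{1.1}
$$

We will see that this operator is strictly monotone in $\mathbb R^3$, that $\det J(x)=x_3^2$, and that $S(x)$ has rank one at every point. So we ask how much rank a paramonotone operator can lose throughout an open set. For merely monotone operators there is no limit, as skew matrices show.

Our main result says that (1.1) is the worst case. *If $T$ is paramonotone and $J$ is locally Lipschitz continuous, then*

$$
\operatorname{rank}S(x)\le\operatorname{rank}J(x)\le3\operatorname{rank}S(x) \tag{1.2}
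$$

*at every point near which the rank of $S$ is constant, hence on an open dense subset of $C$.* Every pair of ranks in $\{0,\dots,n\}$ allowed by (1.2) occurs on an open set.

Since [13], paramonotonicity has been compared with other monotonicity properties, especially for linear operators and relations [3], [9]. Strict monotonicity has been characterized among maximal monotone paramonotone operators in [2], which also contains sufficient second order tests for strict convexity. We know of no earlier necessary rank condition for nonlinear paramonotone operators.

Our methods have their models in submanifold geometry. Inequality (1.2) is an analogue of the nullity estimate of Chern and Kuiper [7], and its algebraic part uses Moore's device of a regular element of a bilinear map [17]. The difference is that the subspaces $\ker S(x)$ need not be tangent to any family of submanifolds. The bilinear map which replaces the second fundamental form is then not symmetric, and this is the source of the factor three.

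Section 2 contains the second order analysis. In Section 3 we prove (1.2) and its sharpness, and we show that for saddle point operators the factor drops to one. In Section 4 we prove a global result, in the spirit of the cylinder theorem of Hartman and Nirenberg [12]: a monotone $\mathcal C^2$ operator on $\mathbb R^n$ with $\operatorname{rank}S\le r$ involves at most $3r$ variables, up to a skew affine term. In Section 5 we show that smoothness matters. For every $n\ge2$ there is a strictly monotone operator on $\mathbb R^n$, whose Jacobian is Hölder continuous with some positive exponent, such that $\operatorname{rank}J=n$ and $\operatorname{rank}S=1$ everywhere.

We write $D$ for the derivative and $D_h$ for the derivative in the direction $h$. The class $\mathcal C^{1,1}$ consists of the maps with locally Lipschitz continuous derivative.

## 2. Second order properties of monotone operators

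In this section $T\in\mathcal C^1(C)$ is monotone.

**Definition 2.1.**

(i) A point $x\in C$ is *regular* iff $\operatorname{rank}S$ is constant in a neighborhood of $x$.

(ii) A segment $[x,y]\subset C$ is *null* iff $\langle T(x)-T(y),x-y\rangle=0$.

The rank is lower semicontinuous, so a point which maximizes $\operatorname{rank}S$ in an open set is regular. Hence the regular points form an open dense subset of $C$. Moreover,

$$
\langle T(y)-T(x),y-x\rangle=\int_0^1\langle S(x+t(y-x))(y-x),y-x\rangle\,dt .
$$

Since $S$ is positive semidefinite, it follows that

$$
[x,y]\text{ is null}\iff y-x\in\ker S(z)\text{ for all }z\in[x,y]. \tag{2.1}
$$

Let $\Pi(x)$ be the orthogonal projection onto the range of $S(x)$, and define

$$
\Phi(x)=(\Pi(x),\ \Pi(x)x).
$$

Thus $\Phi(x)=\Phi(y)$ iff the affine subspaces $x+\ker S(x)$ and $y+\ker S(y)$ coincide. Near a regular point the positive eigenvalues of $S(x)$ stay away from zero, so $\Pi(x)$ is a spectral projection which depends analytically on $S(x)$. Therefore, on the set of regular points, $\Phi$ is locally Lipschitz, of class $\mathcal C^1$, or differentiable at a given point, whenever $J$ is.

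We will show that $D\Phi$ has small rank and that curves along which $\Phi$ is constant produce null segments. We begin with an algebraic fact.

**Proposition 2.2.** *Let $K$ be a finite dimensional real vector space and $B\colon K\times K\to\mathbb R^r$ a bilinear map such that*

$$
\langle B(u,u),B(v,v)\rangle=\|B(u,v)\|^2+\|B(v,u)\|^2-\langle B(u,v),B(v,u)\rangle \tag{2.2}
$$

*for all $u,v\in K$. Then $N=\{v\in K: B(v,\cdot)=0\}$ has codimension at most $2r$ in $K$.*

**Proof.** Define linear maps $\beta_u\colon K\to\mathbb R^{2r}$ by $\beta_u(v)=(B(u,v),B(v,u))$, and fix $u$ for which the rank $\rho$ of $\beta_u$ is largest. It suffices to prove that $\ker\beta_u\subset N$. Take $v\in\ker\beta_u$.

First, $\beta_v(v)$ belongs to the range of $\beta_u$ (this is the argument of [17]). Suppose not, and choose $v_1,\dots,v_\rho$ whose images under $\beta_u$ form a basis of that range. For small $t\ne0$ the vectors
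$$\beta_{u+tv}(v_1),\ \dots,\ \beta_{u+tv}(v_\rho),\ \ t^{-1}\beta_{u+tv}(v)=\beta_v(v)$$
are linearly independent, which contradicts the choice of $u$.

So there exists $w\in K$ with $B(u,w)=B(w,u)=B(v,v)$. Apply (2.2) to the pair $u+tw,\ v$. The right hand side is a constant multiple of $t^2$, because $\beta_u(v)=0$. The coefficient of $t$ on the left hand side is $2\|B(v,v)\|^2$. Hence $B(v,v)=0$.

Finally, apply (2.2) to $z,v$ with $z\in K$ arbitrary. The left hand side vanishes, and the right hand side is at least $\frac12(\|B(z,v)\|^2+\|B(v,z)\|^2)$. Thus $v\in N$. □

**Proposition 2.3.** *Assume that $J$ is differentiable at $p\in C$ and let $K=\ker S(p)$. Then*

(i) *$\langle D_hS(p)u,v\rangle=0$ for all $u,v\in K$ and all $h\in\mathbb R^n$,*

(ii) *$\langle D_uJ(p)v,w\rangle=0$ for all $u,v,w\in K$,*

(iii) *if $p$ is regular, then $\operatorname{rank}D\Phi(p)\le3\operatorname{rank}S(p)$.*

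**Proof.** (i) For $u\in K$ the nonnegative function $\langle S(\cdot)u,u\rangle$ vanishes at $p$, and so does its derivative. The result follows by polarization.

(ii) This trilinear form on $K$ is symmetric in $u,v$, by the symmetry of the second derivative of $T$ at $p$. By (i) it is skew in $v,w$. A trilinear form with both properties is zero.

(iii) Let $r=\operatorname{rank}S(p)$. If $r=0$ then $\Phi$ vanishes near $p$, so assume $r>0$. With respect to the fixed decomposition $\mathbb R^n=K\oplus K^\perp$ write

$$
S(x)=\begin{bmatrix}E(x)&F(x)^\top\\F(x)&G(x)\end{bmatrix}.
$$

Here $F(p)=0$ and $G(p)$ is positive definite of order $r$. Since $S(x)$ has rank $r$ near $p$, we have $E=F^\top G^{-1}F$ there. Define $B\colon K\times K\to K^\perp$ by $B(h,v)=G(p)^{-1/2}D_hF(p)v$. For $v,w\in K$ we obtain

$$
\lim_{\varepsilon\to0}\varepsilon^{-2}\langle S(p+\varepsilon h)v,w\rangle=\langle B(h,v),B(h,w)\rangle, \tag{2.3}
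$$

uniformly for $h$ in bounded subsets of $K$.

Fix $u,v\in K$, put $h=su+tv$, and let
$$f(s,t)=\varepsilon^{-3}\langle T(p+\varepsilon h),u\rangle,\qquad g(s,t)=\varepsilon^{-3}\langle T(p+\varepsilon h),v\rangle .$$
These functions satisfy, in the sense of distributions, Saint-Venant's compatibility identity
$$(f_s)_{tt}+(g_t)_{ss}=(f_t+g_s)_{st}.$$
By (2.3), as $\varepsilon\to0$ the functions $f_s$, $g_t$ and $f_t+g_s$ converge locally uniformly to $\|B(h,u)\|^2$, $\|B(h,v)\|^2$ and $2\langle B(h,u),B(h,v)\rangle$. These limits are quadratic polynomials in $(s,t)$, and passing to the limit in the identity gives
$$2\|B(v,u)\|^2+2\|B(u,v)\|^2=2\langle B(u,u),B(v,v)\rangle+2\langle B(v,u),B(u,v)\rangle .$$
This is (2.2). So the subspace $N\subset K$ of Proposition 2.2 has dimension at least $(n-r)-2r$.

It remains to check that $N\subset\ker D\Phi(p)$. Take $v\in N$. Then $D_vF(p)=0$, and $D_vE(p)=0$ by (i), so that $(D_vS)(I-\Pi)=0$ at $p$. Differentiating $S(I-\Pi)=0$ we get $S\,D_v\Pi=0$, and therefore $\Pi\,D_v\Pi=0$ at $p$. Differentiating $\Pi=\Pi^2$ we get $D_v\Pi=\Pi D_v\Pi+(\Pi D_v\Pi)^\top=0$ at $p$. Since also $\Pi(p)v=0$, we conclude that $D_v\Phi(p)=0$. □

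**Proposition 2.4.** *Assume that $T\in\mathcal C^{1,1}(C)$. Let $\gamma\colon[0,\ell]\to C$ be a Lipschitz curve such that $\Phi\circ\gamma$ is constant and $J$ is differentiable at $\gamma(t)$ for almost all $t$. Then $[\gamma(0),\gamma(\ell)]$ is null.*

**Proof.** The subspace $K=\ker S(\gamma(t))$ does not depend on $t$, and $\gamma(t)-\gamma(0)\in K$. In particular $\gamma'(t)\in K$ almost everywhere. For $v,w\in K$, the Lipschitz function $\langle J(\gamma(t))v,w\rangle$ has zero derivative almost everywhere by Proposition 2.3(ii), so it is constant. With $w=\gamma(\ell)-\gamma(0)$ we obtain

$$
\langle T(\gamma(\ell))-T(\gamma(0)),w\rangle=\int_0^\ell\langle J(\gamma(t))\gamma'(t),w\rangle\,dt=\int_0^\ell\langle J(\gamma(0))\gamma'(t),w\rangle\,dt=\langle S(\gamma(0))w,w\rangle=0 .\qquad□
$$

## 3. The case of Lipschitz continuous Jacobians

For $T\in\mathcal C^2$, the curves needed in Proposition 2.4 are supplied by the constant rank theorem. For $T\in\mathcal C^{1,1}$ we need a substitute, which rests on three classical facts.

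(a) Let $X\subset\mathbb R^k$ be a closed ball and $g\colon X\times[a,b]\to X$ continuous. Then $\{(\xi,\tau):g(\xi,\tau)=\xi\}$ contains a compact connected set which meets both $X\times\{a\}$ and $X\times\{b\}$ (Browder [4]).

(b) If $f\colon\mathbb R^{k+1}\to\mathbb R^k$ is Lipschitz and $Y$ is measurable, then $\int\mathcal H^1(Y\cap f^{-1}(y))\,dy=\int_Y\det(Df\,Df^\top)^{1/2}$, where $\mathcal H^1$ is one-dimensional Hausdorff measure (the coarea formula, [10, Section 3.4]).

(c) In a compact connected subset of $\mathbb R^{k+1}$ with finite $\mathcal H^1$ measure, any two distinct points are joined by an injective rectifiable curve [11, Section 3.2].

**Proposition 3.1.** *Let $U\subset\mathbb R^n$ be an open ball, $\Psi\colon U\to\mathbb R^q$ a Lipschitz map and $Z\subset U$ a set of measure zero. Assume that $\Psi$ is differentiable, with $\operatorname{rank}D\Psi<n$, at all points of $U\setminus Z$. Then there exists an injective Lipschitz curve $\gamma\colon[0,\ell]\to U$, with $\ell>0$, such that $\Psi\circ\gamma$ is constant and $\gamma(t)\notin Z$ for almost all $t$.*

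**Proof.** Let $k<n$ be the essential supremum of $\operatorname{rank}D\Psi$. Enlarging $Z$, we may assume that it is a Borel set and that $\operatorname{rank}D\Psi\le k$ outside it. If $k=0$ then $\Psi$ is constant, and Fubini's theorem provides a suitable segment.

Let $k\ge1$. Some $k\times k$ minor of $D\Psi$ is nonzero on a set of positive measure. Let $f$ consist of the $k$ components of $\Psi$ involved in it. Consider the affine subspaces parallel to the $k$ coordinate axes involved and to one further axis. By Fubini's theorem, one of them meets $Z$ in a set of $(k+1)$-dimensional measure zero and contains a point $p\in U\setminus Z$ at which the minor is nonzero. From now on we restrict $\Psi$ and $f$ to this subspace.

Since $Df(p)$ is onto, after subtracting a constant from $f$ we can choose affine coordinates $(\xi,\tau)\in\mathbb R^k\times\mathbb R$ centered at $p$ such that $f(\xi,\tau)=\xi+o(\|(\xi,\tau)\|)$. Take $\delta>0$ so small that $Q=\{\|\xi\|\le\delta,\ |\tau|\le\delta\}$ lies in $U$ and $\|f(\xi,\tau)-\xi\|\le\delta/2$ on $Q$. For $\|y\|\le\delta/2$, apply (a) to $g(\xi,\tau)=\xi-f(\xi,\tau)+y$. We find that $Q\cap f^{-1}(y)$ contains a compact connected set $\Gamma_y$ with more than one point.

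Let $Y$ be the set of points of $Q$ which belong to $Z$ or at which $\operatorname{rank}Df<k$. By (b), applied to $Q$ and to $Y$, we can choose $y$ so that $\mathcal H^1(\Gamma_y)<\infty$ and $\mathcal H^1(\Gamma_y\cap Y)=0$. By (c), $\Gamma_y$ contains a nonconstant injective curve $\gamma$ parametrized by arc length, and $\gamma(t)\notin Y$ for almost all $t$.

At the points of $Q\setminus Y$ we have $\ker D\Psi\subset\ker Df$ and $\operatorname{rank}D\Psi\le k=\operatorname{rank}Df$, so the two kernels coincide. Since $f\circ\gamma$ is constant, $(\Psi\circ\gamma)'=0$ almost everywhere, and $\Psi\circ\gamma$ is constant. □

We can now prove the main result.

**Proposition 3.2.** *Let $T\in\mathcal C^{1,1}(C)$ be monotone, let $p$ be a regular point, and put $r=\operatorname{rank}S(p)$.*

(i) *If $T$ is strictly monotone in $C$, then $n\le3r$.*

(ii) *If $T$ is paramonotone in $C$, then $r\le\operatorname{rank}J(p)\le3r$.*

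**Proof.** (i) Take a ball $U$ around $p$ in which $\operatorname{rank}S=r$ and $\Phi$ is Lipschitz. Let $Z$ be the set of points of $U$ where $J$ is not differentiable. It has measure zero by Rademacher's theorem, and $\operatorname{rank}D\Phi\le3r$ in $U\setminus Z$ by Proposition 2.3(iii). If $n>3r$, Propositions 3.1 and 2.4 give a null segment with distinct endpoints, which contradicts strict monotonicity.

(ii) The first inequality holds because $\ker J(p)\subset\ker S(p)$. Let $m=\operatorname{rank}J(p)$, which we may assume positive, and choose $R\in\mathbb R^{n\times m}$ such that $J(p)R$ is injective. In a small ball $V\subset\mathbb R^m$ around $0$, the map $\xi\mapsto T(p+R\xi)$ is injective and $\operatorname{rank}S(p+R\xi)=r$.

Define $\widehat T(\xi)=R^\top T(p+R\xi)$, which is monotone in $V$. If $[\xi,\zeta]$ is null for $\widehat T$, then $[p+R\xi,p+R\zeta]$ is null for $T$. Paramonotonicity gives $T(p+R\xi)=T(p+R\zeta)$, whence $\xi=\zeta$. So $\widehat T$ is strictly monotone. Its symmetrized Jacobian $R^\top S(p+R\xi)R$ has rank at most $r$ throughout $V$. Applying (i) at any regular point of $\widehat T$, we get $m\le3r$. □

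The restriction to regular points cannot be dropped, in view of Iusem's example quoted in Section 1. The next proposition shows that the two ranks are subject to no further constraint.

**Proposition 3.3.** *Let $r,m$ be integers with $0\le r\le m\le\min\{3r,n\}$. There exists a paramonotone polynomial operator in $\mathbb R^n$, of degree at most three, such that $\operatorname{rank}S(x)=r$ for all $x$ and $\operatorname{rank}J(x)=m$ whenever all coordinates of $x$ are nonzero. It is strictly monotone if $m=n$.*

**Proof.** We first treat $r=1$ and $m=n\in\{1,2,3\}$. For $n=1$ let $T_1$ be the identity. For $n=3$ let $T_3$ be the operator (1.1). Its Jacobian is

$$
J(x)=\begin{bmatrix}(x_1+x_2)^2&(x_1+x_2)^2+x_2^2+x_3&x_2\\-x_1^2-x_3&x_2^2&-x_1\\2x_1+x_2&x_1+2x_2&1\end{bmatrix},
$$

so that $S(x)=\theta(x)\theta(x)^\top$ with $\theta(x)=(x_1+x_2,\ x_2,\ 1)$. Clearing the last column by row operations gives

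$$
\det J(x)=\det\begin{bmatrix}x_1^2&x_1^2+x_1x_2+x_3\\x_1^2+x_1x_2-x_3&(x_1+x_2)^2\end{bmatrix}=x_3^2 .
$$

If $[x,x+v]$ is null then, by (2.1),
$$0=\langle\theta(x+tv),v\rangle=\langle\theta(x),v\rangle+t(v_1^2+v_1v_2+v_2^2)\qquad(0\le t\le1).$$
Hence $v_1=v_2=0$, and then $v_3=0$. So $T_3$ is strictly monotone.

For $n=2$ let $T_2(x)=(\frac13x_1^3,\ x_2+x_1^2)$. Here $S=\theta\theta^\top$ with $\theta(x)=(x_1,1)$, and $\det J(x)=x_1^2$. Strict monotonicity follows in the same way.

In general, write $m=m_1+\dots+m_r$ with $m_i\in\{1,2,3\}$, and take the direct product of $T_{m_1},\dots,T_{m_r}$ and the zero operator in $\mathbb R^{n-m}$. □

No rank is lost by gradients, nor by paramonotone affine operators [13, Proposition 3.2]. At regular points the same is true of the saddle point operators considered in [13, Proposition 4.5], and here continuity of the Jacobian is enough.

**Proposition 3.4.** *Let $X\subset\mathbb R^{n_1}$ and $Y\subset\mathbb R^{n_2}$ be open and convex, and take $L\in\mathcal C^2(X\times Y)$. If $T=(\nabla_xL,-\nabla_yL)$ is paramonotone in $X\times Y$, then $\operatorname{rank}J=\operatorname{rank}S$ at every regular point.*

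**Proof.** The matrix $S$ is block diagonal, with blocks $\nabla^2_{xx}L$ and $-\nabla^2_{yy}L$. Their ranks are lower semicontinuous and have constant sum near a regular point $(x,y)$, so both are constant near it. Take $(v,w)\in\ker S(x,y)$. By the constant rank theorem there is a $\mathcal C^1$ curve $x(t)$, with $x(0)=x$ and $x'(0)=v$, along which $\nabla_xL(\cdot,y)$ is constant. The segments from $(x,y)$ to $(x(t),y)$ are then null, so $T(x(t),y)=T(x,y)$. Differentiating, we get $J(x,y)(v,0)=0$. In the same way $J(x,y)(0,w)=0$. Thus $\ker S(x,y)\subset\ker J(x,y)$, and the opposite inclusion always holds. □

## 4. The case of twice continuously differentiable operators

In this section we do not assume paramonotonicity. We first establish a converse of Proposition 2.4, which needs no hypothesis on the rank.

**Proposition 4.1.** *Let $T\in\mathcal C^2(C)$ be monotone. On every null segment, $T$ is affine and $\Phi$ is constant.*

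**Proof.** Let $[x,y]$ be null and $v=y-x\ne0$. Along the segment we have $Sv=0$ by (2.1), and hence $(D_vS)v=0$. By the symmetry of second derivatives and Proposition 2.3(i), for all $h\in\mathbb R^n$,
$$\langle(D_vJ)v,h\rangle=2\langle(D_vS)v,h\rangle-\langle(D_hS)v,v\rangle=0$$
along the segment. So $Jv$ is constant and $T$ is affine on $[x,y]$.

Subtracting from $T$ the map $z\mapsto T(x)+(J(x)-S(x))(z-x)$ does not change $S$. We may therefore assume that $T(x)=0$ and $J(x)=S(x)$. Then $Jv=0$ on the segment, so that $T(y)=0$ and $J(y)^\top v=2S(y)v-J(y)v=0$.

Take $w\in\ker S(x)$ and $a\in\mathbb R$. Taylor's formula and Proposition 2.3(ii) give
$$T(x+\varepsilon aw)=O(\varepsilon^2),\qquad\langle T(x+\varepsilon aw),v\rangle=o(\varepsilon^2).$$
At the other endpoint,
$$T(y+\varepsilon w)=\varepsilon J(y)w+O(\varepsilon^2),\qquad\langle T(y+\varepsilon w),v\rangle=\kappa\varepsilon^2+o(\varepsilon^2),$$
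where $\kappa=\frac12\langle D_wJ(y)w,v\rangle$ does not depend on $a$. By monotonicity,

$$
0\le\langle T(y+\varepsilon w)-T(x+\varepsilon aw),\ v+\varepsilon(1-a)w\rangle=\varepsilon^2\big[\kappa+(1-a)\langle S(y)w,w\rangle\big]+o(\varepsilon^2).
$$

The bracket is thus nonnegative for every real $a$, which forces $\langle S(y)w,w\rangle=0$. Hence $\ker S(x)\subset\ker S(y)$, and equality holds by symmetry. This subspace contains $y-x$, so $\Phi(x)=\Phi(y)$. The same applies to all subsegments, which are null by (2.1). □

**Proposition 4.2.** *Let $T\in\mathcal C^2(\mathbb R^n)$ be monotone, with $\operatorname{rank}S(x)\le r$ for all $x\in\mathbb R^n$. Then*

$$
T(x)=P^\top T_0(Px)+Wx+b, \tag{4.1}
$$

*where $P\in\mathbb R^{m\times n}$ has orthonormal rows, $m\le3r$, $T_0\in\mathcal C^2(\mathbb R^m)$ is monotone, $W^\top=-W$ and $b\in\mathbb R^n$. If $T$ is paramonotone, one can take $W=0$.*

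**Proof.** Let $U$ be the set where $\operatorname{rank}S$ is largest. It is open and consists of regular points, so $\Phi\in\mathcal C^1(U)$. Let $m$ be the largest rank of $D\Phi$ in $U$, and $V\subset U$ the open set where it is attained. By Proposition 2.3(iii), $m\le3r$. For $x\in V$ put $N(x)=\ker D\Phi(x)$. If $m=n$ we can take $P=I$ and $T_0=T$, so assume $m<n$.

*Step 1: local structure.* Take $x\in V$. By the constant rank theorem there is a $\mathcal C^1$ diffeomorphism $\psi$, from a neighborhood of $x$ in $V$ onto a product of open balls $B_1\times B_2\subset\mathbb R^m\times\mathbb R^{n-m}$, such that $\Phi$ is constant on each slice $\psi^{-1}(\{a\}\times B_2)$. If $y,z$ lie in one slice, then $[y,z]$ is null by Proposition 2.4, and $\Phi$ is constant on it by Proposition 4.1. Hence

$$
z-y\in N(y)\quad\text{whenever }y,z\text{ lie in the same slice}. \tag{4.2}
$$

The slice through $x$ is therefore contained in $x+N(x)$. Having the same dimension, it is relatively open in this affine subspace.

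It follows that

$$
\text{if }v\in N(x)\text{ and }[x,x+v]\subset V,\text{ then }\Phi\text{ is constant on }[x,x+v]. \tag{4.3}
$$

Indeed, the set of $t\in[0,1]$ with $v\in N(x+tv)$ contains $0$, is closed by continuity, and is open by what we have just proved.

*Step 2: the lines do not leave $V$.* This step is modeled on the completeness arguments of [8] and [12]. Fix $p\in V$ and $v\in N(p)$. Suppose that there is a first $t^*>0$ such that $q=p+t^*v\notin V$. For $0<t<t^*$ the segment $[p,p+tv]$ is null, by (4.3) and Proposition 2.4. By continuity $[p,q]$ is null, and Proposition 4.1 shows that $q\in U$.

Take $\psi$ as in Step 1 at the point $p$, and $\delta>0$ such that $p+\delta v$ lies in the slice through $p$. For $x$ near $p$ define
$$X(x)=\delta^{-1}\Big[\psi^{-1}\big(\psi(x)+\psi(p+\delta v)-\psi(p)\big)-x\Big].$$
Then $X$ is of class $\mathcal C^1$, $X(p)=v$, and $X(x)\in N(x)$ by (4.2). For fixed $t\in(0,t^*)$ and $x$ close enough to $p$, the segment $[x,x+tX(x)]$ lies in $V$. So $\Phi(x+tX(x))=\Phi(x)$ by (4.3). Differentiating at $x=p$, we get
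$$D\Phi(p+tv)\,(I+tDX(p))=D\Phi(p).$$
Since $q\in U$, we may let $t\to t^*$, and we obtain $\operatorname{rank}D\Phi(q)\ge m$. So $q\in V$, a contradiction. The same applies to $-v$. Hence the line $p+\mathbb Rv$ lies in $V$, and all its segments are null.

*Step 3: the decomposition.* Let $W=J(p)-S(p)$ and $T_*(x)=T(x)-T(p)-W(x-p)$. This operator is monotone, with the same symmetrized Jacobian as $T$. Take $v\in N(p)$. By Step 2, (2.1) and Proposition 4.1, we have $S(p)v=0$ and $T(p+tv)=T(p)+tWv$. So $T_*$ vanishes on $p+\mathbb Rv$, and monotonicity gives
$$\langle T_*(x),x-p-tv\rangle\ge0\qquad(x\in\mathbb R^n,\ t\in\mathbb R).$$
Consequently $\langle T_*(x),v\rangle=0$ for all $x$, and $DT_*(x)^\top v=0$. Then $\langle S(x)v,v\rangle=0$, so $S(x)v=0$, and therefore $DT_*(x)v=0$.

Thus $T_*$ takes its values in $N(p)^\perp$ and is invariant under translations by $N(p)$. Let the rows of $P$ be an orthonormal basis of $N(p)^\perp$. Then (4.1) holds with $T_0(\xi)=PT_*(P^\top\xi)$ and $b=T(p)-Wp$.

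If $T$ is paramonotone, it is constant on the lines $p+\mathbb Rv$, so $W$ vanishes on $N(p)$. Being skew, $W$ then equals $P^\top(PWP^\top)P$, and it can be absorbed into $T_0$. □

If $m<n$, an operator of the form (4.1) has null lines. The strictly monotone operators of Proposition 3.3 with $n=3r$ therefore show that the number $3r$ cannot be lowered in Proposition 4.2 either.

## 5. The case of Hölder continuous Jacobians

The sufficient condition of [13] is valid for all operators of class $\mathcal C^1$. We show now that the necessary condition (1.2) is not.

We use the von Kármán system $\operatorname{sym}Du=\nabla w\nabla w^\top$, where $\operatorname{sym}A=\frac12(A+A^\top)$. Lewicka and Pakzad [16] and Lewicka [15] proved, by the method of Nash [18] and Kuiper [14], that it has many solutions with Hölder continuous derivatives. The corrugation step below is essentially theirs. We need one additional property of $w$, so we give a complete proof, without trying to optimize the exponent.

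**Proposition 5.1.** *For every $d\ge1$ there exist $\alpha>0$, $w\colon\mathbb R^d\to\mathbb R$ and $u\colon\mathbb R^d\to\mathbb R^d$, with bounded and $\alpha$-Hölder continuous first derivatives, such that $\operatorname{sym}Du=\nabla w\nabla w^\top$ and $w$ is not affine on any nondegenerate segment.*

**Proof.** Let $M=d(d+1)/2$, and let $\eta_0,\dots,\eta_{M-1}$ be the vectors $e_i$ and $e_i+e_k$ $(i<k)$. The matrices $\eta_j\eta_j^\top$ form a basis of the symmetric matrices. Let $\mu_j$ be the corresponding coordinate functionals. Extend $\eta_j$ and $\mu_j$ to all $j\ge0$ with period $M$.

Let $\sigma\ge4$, to be chosen large depending only on $d$. For $j\ge-1$ put
$$\lambda_j=\sigma^j,\qquad\Omega_j=\{z\in\mathbb C^d:\ \max_i|\operatorname{Im}z_i|<1/\lambda_j\}.$$
Note that $2\Omega_j\subset\Omega_{j-1}$. The letter $c$ denotes constants which depend on $d$ but not on $j$ or $\sigma$.

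*The iteration.* Start with $w_0=0$ and $u_0(z)=\sum_{i=0}^{M-1}4^{-i}\eta_i\eta_i^\top z$. Given $w_j$ and $u_j$, define
$$\Delta_j=\operatorname{sym}Du_j-\nabla w_j\nabla w_j^\top,\qquad a_j=\big(\mu_j(\Delta_j)-4^{-j-M}\big)^{1/2},\qquad\tau_j=\lambda_j\eta_j^\top z,$$
$$\varphi_j=\frac{\sqrt2\,a_j}{\lambda_j}\sin\tau_j,\qquad\chi_j=2\varphi_j\nabla w_j+\frac{a_j^2}{2\lambda_j}\sin(2\tau_j)\,\eta_j,$$
and set $w_{j+1}=w_j+\varphi_j$, $u_{j+1}=u_j+\chi_j$. Differentiating and using $\cos2\tau-2\cos^2\tau=-1$, we find that $\Delta_{j+1}=\Delta_j-a_j^2\eta_j\eta_j^\top+E_j$, where

$$
E_j=2\varphi_j\nabla^2w_j-\frac{a_j\sin2\tau_j}{\lambda_j}\operatorname{sym}(\eta_j\nabla a_j^\top)-\frac{2\sin^2\tau_j}{\lambda_j^2}\nabla a_j\nabla a_j^\top. \tag{5.1}
$$

So, up to the error $E_j$, step $j$ resets the coordinate $\mu_j$ of the defect to $4^{-j-M}$ and leaves the other coordinates unchanged. By induction,

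$$
\mu_i(\Delta_j)=4^{-i}+\sum_{s=\max\{0,i-M\}}^{j-1}\mu_i(E_s)\qquad(j\le i<j+M). \tag{5.2}
$$

*The estimates.* We claim that, for $\sigma$ large, each $a_j^2$ is holomorphic in $\Omega_{j-1}$, is real on $\mathbb R^d$, and satisfies

$$
|a_j^2-4^{-j}|\le\tfrac12\,4^{-j}\quad\text{in }\Omega_{j-1}. \tag{5.3}
$$

The principal square root $a_j$ is then holomorphic there, so the iteration is well defined. The claim is clear for $j=0$. Assume it for all indices up to $j$.

For $s\le j$, the trigonometric functions of $\tau_s$ are bounded by an absolute constant in $2\Omega_s$, so $|\varphi_s|\le c2^{-s}/\lambda_s$ there. Cauchy's estimates give

$$
|D^k\varphi_s|\le c2^{-s}\lambda_s^{k-1}\ \ (k=0,1,2),\qquad|\nabla a_s|\le c2^{-s}\lambda_{s-1}\qquad\text{in }\Omega_s. \tag{5.4}
$$

Summing, and using $\sigma\ge4$, we get for $s\le j$

$$
|\nabla w_s|\le c,\qquad|\nabla^2w_s|\le c2^{-s}\lambda_{s-1}\qquad\text{in }\Omega_{s-1}. \tag{5.5}
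$$

Hence $|\chi_s|\le c2^{-s}/\lambda_s$ in $2\Omega_s$. By Cauchy's estimates and (5.1),

$$
|D^k\chi_s|\le c2^{-s}\lambda_s^{k-1}\ \ (k=0,1,2),\qquad|E_s|\le c4^{-s}/\sigma\qquad\text{in }\Omega_s. \tag{5.6}
$$

All these constants were derived from (5.3) alone, so they do not grow along the induction. The sum in (5.2) has at most $M$ terms, and therefore
$$|a_{j+1}^2-4^{-j-1}|\le(4^{-M}+c/\sigma)\,4^{-j-1}\quad\text{in }\Omega_j .$$
This proves the claim as soon as $c/\sigma\le\frac14$.

*Convergence.* By (5.4) and (5.6), on $\mathbb R^d$ the $\mathcal C^1$ norms of $\varphi_j$ and $\chi_j$ are at most $c2^{-j}$. The $\alpha$-Hölder seminorms of their derivatives are at most $c2^{-j}\sigma^{j\alpha}$. Choose $\alpha>0$ with $\sigma^\alpha<2$. Then $w_j$ and $u_j$ converge, together with their derivatives, to maps $w$ and $u$ with bounded and $\alpha$-Hölder continuous derivatives. By (5.2) and (5.6) we have $\Delta_j\to0$, so $\operatorname{sym}Du=\nabla w\nabla w^\top$.

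*Absence of affine segments.* Consider a nondegenerate segment, and normalize its direction $v$ so that $v_i=\max_k|v_k|=1$ for some $i$. Take $j$ with $\eta_j=e_i$ and put $h=\pi v/\lambda_j$. If $j$ is large enough, there is a point $y$ with $\sin\tau_j(y)=1$ such that $y$ and $y\pm h$ lie in the segment. Then $\sin\tau_j(y\pm h)=-1$.

Write $\delta g=2g(y)-g(y+h)-g(y-h)$. By (5.3), $a_j\ge2^{-j}/\sqrt2$ on $\mathbb R^d$, so that
$$\delta\varphi_j\ge\frac{4\cdot2^{-j}}{\lambda_j}.$$
On the other hand, (5.5) and (5.4) give
$$|\delta w_j|\le\|h\|^2\sup|\nabla^2w_j|\le\frac{c\,2^{-j}}{\sigma\lambda_j},\qquad|\delta(w-w_{j+1})|\le4\sum_{s>j}\sup|\varphi_s|\le\frac{c\,2^{-j}}{\sigma\lambda_j}.$$
Hence $\delta w>0$, provided that $\sigma$ exceeds a constant depending only on $d$. So $w$ is not affine on the segment. □

**Proposition 5.2.** *For every $n\ge2$ there exist $\alpha>0$ and a strictly monotone operator $T\colon\mathbb R^n\to\mathbb R^n$, with $\alpha$-Hölder continuous Jacobian, such that $\operatorname{rank}J(x)=n$ and $\operatorname{rank}S(x)=1$ for all $x$.*

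**Proof.** Take $u,w$ from Proposition 5.1 with $d=n-1$. Let $W$ be the skew matrix given by $(Wv)_i=v_{i+1}-v_{i-1}$, where $v_0=v_{n+1}=0$. For $x=(x',x_n)$ and $\varepsilon>0$ define
$$T(x)=\big(\varepsilon^2u(x'),\ x_n+2\varepsilon w(x')\big)+Wx .$$
Then $S(x)=\theta(x)\theta(x)^\top$ with $\theta(x)=(\varepsilon\nabla w(x'),1)$. So $T$ is monotone and $\operatorname{rank}S=1$.

By (2.1), the function $x_n+\varepsilon w(x')$ is constant on any null segment. Then $w$ is affine on the projection of the segment to $\mathbb R^{n-1}$, and this projection must be a point. So $x_n$ is constant too, and the segment is a point. Thus $T$ is strictly monotone.

As $\varepsilon\to0$, $J(x)$ tends to $A=e_ne_n^\top+W$ uniformly in $x$. If $Av=0$, then $v_n^2=\langle Av,v\rangle=0$ and $Wv=0$. Reading the rows of $Wv=0$ from the last one upwards, we get $v=0$. So $A$ is nonsingular, and for small $\varepsilon$ so is every $J(x)$. □

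For $n\ge4$ this operator violates the conclusions of both Proposition 3.2 and Proposition 4.2.

## 6. Final remarks

For monotone operators of class $\mathcal C^{1,1}$, Proposition 3.2 complements the test of [13]. Equality of the two ranks at all points implies paramonotonicity. The inequality $\operatorname{rank}J>3\operatorname{rank}S$ at one regular point excludes it, and by Proposition 3.3 no smaller factor would do.

Proposition 3.2 also has a metric form. Let $F\colon C\to\mathbb R^n$ be of class $\mathcal C^{1,1}$, with $\|F(x)-F(y)\|<\|x-y\|$ for $x\ne y$. Then, on an open dense set, at least $n/3$ singular values of $DF$ are smaller than one. To see this, take a point $p$ near which $I-DF^\top DF$ has constant rank. Composing $F$ with an orthogonal matrix, we may assume that $DF(p)$ is symmetric and positive semidefinite. Then $T=(I-F)\circ(I+F)^{-1}$ is defined, of class $\mathcal C^{1,1}$ and strictly monotone near $p+F(p)$. With $A=DF(x)$ we have
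$$(I+A)^\top S(x+F(x))(I+A)=I-A^\top A,$$
and Proposition 3.2(i) applies.

We have not determined the exact smoothness needed for (1.2). It holds when the Jacobian is locally Hölder continuous with exponent one, and for $n\ge4$ it fails for some positive exponent depending on $n$. The critical exponent remains open.
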